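\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\G}{{\bf G}}
\newcommand{\HH}{{\bf H}}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}

\title{Polylogarithmically Resilient Matchings Make Almost Every Boolean Network Controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one linear system with a given wiring is controllable, then almost all of them are. Boolean control networks lack this property. Their structural controllability has therefore been defined by demanding that \emph{all} node dynamics be controllable, which leaves only forests of in-trees. This paper shows that genericity returns once Lin's matching condition holds with polylogarithmic redundancy. Consider any digraph with $n$ state nodes and maximum in-degree $d$. Suppose that a matching still covers the state nodes after any $s$ or fewer in-edges are deleted at each node. If $s$ exceeds an explicit bound of order $\log n\log d$, then, for all but a fraction $e^{-n}$ of the choices of truth tables, every state can be steered to every state in exactly $2n$ steps. A fractional version of the condition is a linear program and needs only $s=O(\log n)$, which is the optimal order. For a fixed pattern of completely joined blocks of equal and growing size, we prove a zero--one law whose criterion is the strict Hall condition. We then bound the number of nodes that must be controlled for almost all dynamics. For a wiring made of $M$ completely joined blocks, the maximum matching bound of the linear theory is correct up to $O(M\log n)$. For every $d$-regular wiring, $O(n\log n/d)$ nodes suffice, whereas structural controllability requires at least $n-n/d$. The positive results concern uniformly distributed truth tables and need at least logarithmic in-degrees at the uncontrolled nodes.
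\end{abstract}

\section{Introduction}
Boolean networks (\texttt{BNs}) go back to Kauffman \cite{kauffman}, who described gene regulation by binary variables and drew their update rules at random. Let $V$ be a set of $n\ge1$ state nodes and let $U$ be a set of $m$ input nodes, called generators. A Boolean control network (\texttt{BCN}) has the form
\begin{equation}\label{e-bcn}
x_v(t+1)=f_v\big([w_j(t)]_{j\in N(v)}\big),\qquad v\in V,
\end{equation}
where $w(t)=(x(t),u(t))\in\{0,1\}^{V\cup U}$ collects the state and the input, and $N(v)\subseteq V\cup U$. A \texttt{BN} is the case $U=\emptyset$. The digraph $\G$ with edges $(j,v)$, $j\in N(v)$, is the network structure.

The \texttt{BCN} is controllable if every state can be steered to every other state. Control problems for \texttt{BCNs} are NP-hard in general \cite{akutsu}, and the functions $f_v$ are often unknown. One therefore looks for guarantees that depend on $\G$ alone.

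\subsection{Motivations and Related Works}
For linear systems, such a guarantee is given by Lin's theorem \cite{lin} and its multi-input form (see \cite{liu}). Almost every system with structure $\G$ is controllable if and only if all state nodes are accessible from the generators and there is no dilation. The second condition says that some matching covers the state nodes.

Zhu, Lu, Azuma and Zheng \cite{zhu} observed that the genericity behind Lin's definition fails for \texttt{BCNs}. They called a network structurally controllable if \emph{every} \texttt{BCN} with its structure is controllable. Building on \cite{weiss}, they proved, for inputs that overwrite nodes, that this happens exactly for disjoint in-trees whose leaves are generators. Thus no feedback loop and no shared regulator is allowed. Their choice of definition leaves a question behind: ({\bf P1}) {\bf which structures make almost every \texttt{BCN} controllable, and how far are they from Lin's conditions?}

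The existing evidence is discouraging. Gates and Rocha \cite{gates} enumerated the \texttt{BNs} on small motifs and found that the linear predictions usually fail. There is also a technical obstacle. With logarithmic in-degrees, the truth tables contain only polynomially many random bits, while $4^n$ pairs of states have to be connected.

The aggregation theorems of \cite{zhu} group the nodes into blocks, and they require the aggregated graph to be tree-like. This suggests a second question: ({\bf P2}) {\bf for typical dynamics, which aggregated graphs give controllability?} Finally, the minimum node control problem of \cite{zhu} has the following generic version.
\begin{problem}\label{prob}
Given the structure of a \texttt{BN}, find a small set $\Lambda\subseteq V$ such that
\begin{equation}\label{e-ctr}
\left\{\begin{aligned}
x_v(t+1)&=f_v\big([x_j(t)]_{j\in N(v)}\big),&&v\notin\Lambda,\\
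x_v(t+1)&=u_v(t),&&v\in\Lambda,
\end{aligned}\right.
\end{equation}
is controllable for almost all choices of the functions $f_v$.
\end{problem}

The closest bounds on the number of control nodes concern special rules: conjunctive, parity, nested canalizing and threshold functions \cite{weiss,sun,fok1,fok2}. Small control sets have also been found numerically when the targets are restricted to attractors \cite{borriello}. Over large finite fields, genericity is known for the controllability \cite{sundaram} and the expansivity \cite{bridoux} of \emph{linear} networks. For nonlinear networks on a fixed digraph, Gadouleau \cite{gadouleau} related the maximum and the average size of the one-step image to matchings. To our knowledge, no earlier structural criterion gives complete controllability for almost all Boolean dynamics on a prescribed structure with feedback.

\subsection{Contributions}
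Call $\G$ $s$-resilient if a matching covers $V$ whenever at most $s$ in-edges are deleted at each node. Truth tables are drawn uniformly and independently.
\begin{itemize}
\item[I.] Concerning ({\bf P1}), resilience of order $\log n\log d$, where $d$ is the maximum in-degree, gives controllability in exactly $2n$ steps with probability at least $1-e^{-n}$ (Theorem \ref{thm-res}). No regularity, expansion or acyclicity is assumed.
\item[II.] A fractional form of resilience can be tested in polynomial time and suffices at level $5\log_2n+O(1)$ (Theorem \ref{thm-lp}). Neither form suffices at level $\log_2n-O(1)$ (Corollary \ref{cor-sharp}).
\item[III.] Question ({\bf P2}) is settled for a fixed aggregated graph with completely joined blocks of equal and growing size. The probability of controllability tends to $1$ under the strict Hall condition and to $0$ otherwise (Theorem \ref{thm-01}).
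\item[IV.] For Problem \ref{prob}, we give a linear programming bound for every structure, an additive bound for block structures, and the bound $O(n\log n/d)$ for all $d$-regular structures (Theorem \ref{thm-min} and Corollary \ref{cor-reg}). If whole blocks are controlled in the setting of III, the optimum has an exact formula and is computable in polynomial time (Theorem \ref{thm-mat}).
\end{itemize}

\subsection{Organization}
Section \ref{s-pre} fixes the model and the tools. Section \ref{s-gen} contains contributions I and II. Sections \ref{s-agg} and \ref{s-min} contain contributions III and IV. Examples follow in Section \ref{s-ex} and open questions in Section \ref{s-con}. The probabilistic core of the paper, Theorem \ref{thm-core}, is proved in the Appendix.

\subsection{Notation and Terminology}
We write $\D=\{0,1\}$, $d_v=|N(v)|$, $d=\max_vd_v$ and $N(S)=\bigcup_{v\in S}N(v)$. The restriction of a vector $w$ to the coordinates in $A$ is $w|_A$, and ${\bf 1}[\cdot]$ is an indicator. Self loops are allowed. A matching is a set of edges with distinct tails and distinct heads, and it covers its heads. Throughout,
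\[
\ell:=\lceil5\log_2n\rceil+30 .
\]
Constants are not optimized. We often use $(1+a)^k-1\le2ka$, which holds for $a\ge0$ and $ka\le1$.

\section{Preliminaries}\label{s-pre}
\subsection{System Description}
An \emph{entry} of node $v$ is a pair $e=(v,a)$ with $a\in\D^{N(v)}$. Its value is $F_e=f_v(a)$. The \emph{random \texttt{BCN} on $\G$} is system (\ref{e-bcn}) in which the values $F_e$ are independent fair bits. They are drawn once and do not change with time. The inputs that steer the system may depend on $F$.

A \texttt{BCN} is \emph{$\eta$ fixed-time controllable} if every state can be steered to every state in exactly $\eta$ steps \cite{laschov}. It then has the same property for every larger $\eta$, since the first steps can be arbitrary.

\begin{remark}\label{rem-min}
In \cite{zhu}, each $f_v$ must depend on all its arguments. A random $f_v$ violates this with probability at most $d_v2^{-2^{d_v-1}}\le2\cdot2^{-d_v}$. Whenever our sufficient conditions give a nontrivial bound, one has $\sum_v2^{-d_v}\le1/4$, with the sum over the uncontrolled nodes. Restricting to the networks of \cite{zhu} then at most doubles the failure probability.
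\end{remark}

\subsection{Two Probabilistic Inequalities}
\begin{lemma}[Talagrand \cite{talagrand}]\label{lem-tal}
Let $F$ be a finite family of independent bits, and let $\mathcal A$ be a nonempty set of outcomes. Define
\[
\operatorname{dist}(F,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{F'\in\mathcal A}\ \sum_{e:F_e\ne F'_e}\alpha_e .
\]
Then $\PP\{\mathcal A\}\,\PP\{\operatorname{dist}(F,\mathcal A)\ge t\}\le e^{-t^2/4}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Finner \cite{finner}]\label{lem-fin}
Let $\xi_j$ be finitely many independent bits, and let $g_i>0$ be a function of $(\xi_j)_{j\in A_i}$. If $\gamma_i\ge0$ and $\sum_{i:j\in A_i}\gamma_i\le1$ for every $j$, then $\EE\prod_ig_i^{\gamma_i}\le\prod_i(\EE g_i)^{\gamma_i}$.
\end{lemma}

\subsection{Structural Concepts}
\begin{definition}
The structure $\G$ is \emph{generically controllable} if the random \texttt{BCN} on $\G$ is $2n$ fixed-time controllable with probability at least $1-e^{-n}$.
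\end{definition}

\begin{definition}
The structure $\G$ is \emph{$s$-resilient} if every digraph obtained by deleting at most $s$ in-edges at each state node has a matching that covers $V$.
\end{definition}
This adversary was studied for random bipartite graphs in \cite{balister}. The case $s=0$ is Lin's condition that there is no dilation. The next definition gives quantitative forms of both of Lin's conditions.

\begin{definition}
The structure $\G$ is \emph{$s$-accessible with $h$ layers} if there are sets $\emptyset=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_h=V$ such that every $v\in V_t$ has at least $s$ in-neighbors in $U\cup V_{t-1}$. The \emph{dilation index} of $\G$ is
\[
\eps(\G)=\sum_{\emptyset\ne S\subseteq V}2^{-|N(S)|}.
\]
\end{definition}
Note that $h\le n$ and $\sum_v2^{-d_v}\le\eps(\G)$. Adding edges preserves $s$-accessibility and does not increase $\eps(\G)$.

\section{Generic Controllability of BCNs}\label{s-gen}
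We first reduce generic controllability to accessibility and a bound on the dilation index. We then derive both from matching conditions.

\subsection{A Criterion Based on the Dilation Index}
\begin{theorem}\label{thm-core}
Let $\G$ be $s$-accessible with $h$ layers, and let $\max\{\eps(\G),2^{-s}\}\le\delta<1$. Put $T=\lceil2n/\log_2(1/\delta)\rceil$. Then the random \texttt{BCN} on $\G$ is $h+T$ fixed-time controllable with probability at least
\[
1-6\cdot4^n\exp\Big(-\frac{10^{-6}}{n^3\delta}\Big).
\]
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The following corollary allows fewer than $n$ state nodes, for use in Section \ref{s-min}.
\begin{corollary}\label{cor-core}
Let a structure with $n'$ state nodes, $1\le n'\le n$, be $\ell$-accessible and have dilation index at most $40n2^{-\ell}$. Then its random \texttt{BCN} is $2n'$ fixed-time controllable with probability at least $1-e^{-n}$.
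\end{corollary}
\begin{proof}
Apply Theorem \ref{thm-core} with $\delta=40n2^{-\ell}<10^{-7}n^{-4}$. Both $h$ and $T$ are at most $n'$. The failure probability is at most $6\cdot4^ne^{-10n}\le e^{-n}$.
\end{proof}

\subsection{Resilient Matchings}
\begin{lemma}\label{lem-hall}
A structure is $s$-resilient if and only if, for all $J\subseteq V$ and $C\subseteq V\cup U$,
\begin{equation}\label{e-hall}
|N(v)\setminus C|\le s\ \text{ for all }v\in J\quad\Longrightarrow\quad|J|\le|C|.
\end{equation}
For $s\ge1$, an $s$-resilient structure is $s$-accessible.
\end{lemma}
\begin{proof}
Suppose that $\G$ is $s$-resilient and that $J$ and $C$ satisfy the premise. Delete the edges that enter nodes of $J$ from outside $C$. The remaining matching assigns distinct vertices of $C$ to the nodes of $J$, so $|J|\le|C|$. Conversely, after any admissible deletion, apply (\ref{e-hall}) with $C$ the remaining in-neighborhood of $J$. This gives Hall's condition.

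For the last claim, let $V_t$ consist of all state nodes with at least $s$ in-neighbors in $U\cup V_{t-1}$. Suppose that these increasing sets stabilize with a nonempty complement $J\subseteq V$. Every node of $J$ then has at most $s-1$ in-neighbors outside $J$. Taking $C$ to be $J$ with one node removed contradicts (\ref{e-hall}).
\end{proof}

\begin{theorem}\label{thm-res}
If $\G$ is $s$-resilient for some $s\ge8\ell(1+\ln d)$, then $\G$ is generically controllable.
\end{theorem}
The proof combines fingerprints in the manner of Kleitman and Winston \cite{kw} with the harmonic estimate for greedy covers \cite{lovasz}.
\begin{proof}
By Lemma \ref{lem-hall} and Corollary \ref{cor-core}, it suffices to prove that $\eps(\G)\le2n2^{-\ell}$.

\textbf{Step 1:} Fingerprints. Given a nonempty $S\subseteq V$, start with $C_0=\emptyset$. As long as some $v\in S$ has $|N(v)\setminus C_{i-1}|>s/2$, choose $v_i\in S$ that maximizes this number, breaking ties by a fixed order. Put
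\[
g_i=|N(v_i)\setminus C_{i-1}|,\qquad C_i=C_{i-1}\cup N(v_i).
\]
The process stops after $\rho$ steps. We have $\rho\ge1$, because (\ref{e-hall}) with $C=\emptyset$ shows that all in-degrees exceed $s$. Call $(v_1,\dots,v_\rho)$ the fingerprint of $S$. It determines the numbers $g_i$, the sets $C_i$, and the set
\[
J=\big\{v\in V:\ |N(v)\setminus C_{i-1}|\le g_i\text{ for }1\le i\le\rho,\ \ |N(v)\setminus C_\rho|\le s/2\big\}.
\]
Every $S$ with this fingerprint satisfies $S\subseteq J$ and $N(S)\supseteq C_\rho$. Hence these sets together contribute at most $2^{|J|-|C_\rho|}$ to $\eps(\G)$.

\textbf{Step 2:} We prove that $|J|\le|C_\rho|-\ell\rho$. Since $g_i>s/2\ge\ell$, each set $C_i\setminus C_{i-1}$ can be split into $\ell$ parts of size at least $g_i/(2\ell)$. Choose one uniform vertex from each part, independently. Let $D$ be the resulting set of $\ell\rho$ vertices.

Fix $v\in J$ and write $b_i=|N(v)\setminus C_i|$. Since $b_{i-1}\le g_i$, the variable $Y_v=|D\cap N(v)|$ satisfies
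\[
\EE Y_v\le2\ell\sum_{i=1}^{\rho}\frac{b_{i-1}-b_i}{g_i}\le2\ell\sum_{k=1}^{d_v}\frac1k\le2\ell(1+\ln d)\le\frac s4 .
\]
As $Y_v$ is a sum of independent indicators, $\EE2^{Y_v}\le e^{s/4}$. Therefore
\[
\PP\{Y_v>s/2\}\le(e/4)^{s/4}\le(e/4)^{2\ell}<2^{-\ell}<1/n .
\]
So some choice of $D$ has $Y_v\le s/2$ for all $v\in J$. For this choice, every node of $J$ has at most $s$ in-neighbors outside $C_\rho\setminus D$. The claim follows from (\ref{e-hall}).

\textbf{Step 3:} There are at most $n^\rho$ fingerprints of length $\rho$. Thus $\eps(\G)\le\sum_{\rho\ge1}(n2^{-\ell})^\rho\le2n2^{-\ell}$.
\end{proof}

\subsection{A Polynomial-Time Condition for Generic Controllability}
Let $\nu_s(\G)$ be the maximum of $\sum_{v\in V}a_v$ subject to
\begin{equation}\label{e-lp}
\left\{\begin{aligned}
&0\le a_v\le1,\quad\tau_v\ge0,\quad0\le\omega_{jv}\le\tau_v,&&v\in V,\ j\in N(v),\\
&\textstyle\sum_{v:j\in N(v)}\omega_{jv}\le1,&&j\in V\cup U,\\
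&\textstyle\sum_{j\in N(v)}\omega_{jv}-s\tau_v\ge a_v,&&v\in V.
\end{aligned}\right.
\end{equation}
Here $\omega$ is a fractional assignment in which node $v$ still receives $a_v$ after it loses any $s$ in-edges. The linear program has polynomial size. By the integrality of bipartite matchings, $\nu_0(\G)$ is the maximum size of a matching.

The next lemma is a weighted relative of Kahn's bound on independent sets \cite{kahn}. Finner's inequality was used for bounds of that kind in \cite{lz}.
\begin{lemma}\label{lem-lp}
Every feasible point of (\ref{e-lp}) satisfies
\[
\sum_{S\subseteq V}2^{-|N(S)|}\prod_{v\in S}(2^{a_v}-1)\le(1+2^{-s})^n .
\]
\end{lemma}
\begin{proof}
Let $C$ be a uniform random subset of $V\cup U$. Expanding the product shows that the left side equals $\EE\prod_v2^{a_v{\bf 1}[N(v)\subseteq C]}$.

Sort the weights entering $v$ as $\omega_v^1\ge\cdots\ge\omega_v^{d_v}$, and put $\omega_v^{d_v+1}=0$. For $s<k\le d_v$, let $A_{v,k}$ consist of the first $k$ in-neighbors in this order, and put
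\[
\gamma_{v,k}=\omega_v^k-\omega_v^{k+1},\qquad g_{v,k}=2^{(k-s){\bf 1}[A_{v,k}\subseteq C]} .
\]
Summation by parts gives $\sum_k(k-s)\gamma_{v,k}=\sum_{k>s}\omega_v^k\ge a_v$. Hence
\[
2^{a_v{\bf 1}[N(v)\subseteq C]}\le\prod_kg_{v,k}^{\gamma_{v,k}} .
\]
For each vertex $j$, the exponents of the sets $A_{v,k}$ that contain $j$ sum to at most $\sum_v\omega_{jv}\le1$. Moreover, $\EE g_{v,k}\le1+2^{-s}$, and $\sum_k\gamma_{v,k}\le1$ for each $v$. Lemma \ref{lem-fin} completes the proof.
\end{proof}

\begin{theorem}\label{thm-lp}
If $\nu_s(\G)=n$, then $\G$ is $s$-resilient. If $\nu_\ell(\G)=n$, then $\G$ is generically controllable.
\end{theorem}
\begin{proof}
Take a feasible point with all $a_v=1$. If $J$ and $C$ satisfy the premise of (\ref{e-hall}), then every node of $J$ receives weight at least $1$ from $C$. Since $C$ supplies at most $|C|$ in total, $|J|\le|C|$. This proves the first claim.

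For $s=\ell$, Lemma \ref{lem-hall} gives $\ell$-accessibility, and Lemma \ref{lem-lp} gives $\eps(\G)\le(1+2^{-\ell})^n-1\le2n2^{-\ell}$. Now apply Corollary \ref{cor-core}.
\end{proof}

\subsection{Necessary Conditions}
In a controllable network every state has a predecessor, an observation also used in \cite{fok2}. It has the following consequences, for both (\ref{e-bcn}) and (\ref{e-ctr}).
\begin{lemma}\label{lem-nec}
Let $S$ be a set of $k\ge1$ state nodes whose truth tables are uniform and independent, and let $p$ be the probability that the network is controllable.
\begin{itemize}
\item[1)] If $|N(S)|<k$, then $p=0$.
\item[2)] If $|N(S)|=k$, then $p\le2^{-k}$.
\item[3)] If all nodes of $S$ have the same in-neighbors and $|N(S)|\le k+\log_2k-1$, then $p\le(8/9)^k$.
\end{itemize}
\end{lemma}
\begin{proof}
Controllability forces the map $(f_v)_{v\in S}:\D^{N(S)}\to\D^S$ to be onto. This proves 1). In case 2) the map must be bijective, so every $f_v$ with $v\in S$ is balanced. These $k$ events are independent, and each has probability at most $1/2$.

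In case 3) we may assume $k\ge2$, by 1). The map throws at most $k2^{k-1}$ independent uniform balls into $2^k$ bins. Since $(1-2^{-k})^{2^{k-1}}\ge9/16$, the expected number of empty bins is at least $(9/8)^k$. The events that two given bins are empty are negatively correlated, so the variance is at most the mean. Chebyshev's inequality gives 3).
\end{proof}

\begin{corollary}\label{cor-sharp}
For every $n\ge4$ and $s=\lfloor\log_2n\rfloor-1$, there is an $s$-resilient structure with $\nu_s(\G)=n$ whose random \texttt{BCN} is controllable with probability at most $(8/9)^n$.
\end{corollary}
\begin{proof}
Take $s$ generators and let $N(v)=V\cup U$ for all $v$. The point $\omega_{jv}=\tau_v=1/n$, $a_v=1$ is feasible in (\ref{e-lp}). Apply Lemma \ref{lem-nec} with $S=V$.
\end{proof}
Thus the level of redundancy is optimal up to a constant factor in Theorem \ref{thm-lp}, and up to a factor $O(\log d)$ in Theorem \ref{thm-res}.

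\section{Network Aggregation With Regard to Generic Controllability}\label{s-agg}
Let $\HH$ be a structure with $M$ state nodes. Form $\HH[b]$ by replacing every vertex, including every generator, by a block of $b$ vertices, and every edge by all $b^2$ edges between the corresponding blocks. Thus $\HH$ is the aggregated graph of $\HH[b]$. Equivalently, the random \texttt{BCN} on $\HH[b]$ is the uniformly random $2^b$-valued logical network on $\HH$.

\begin{theorem}\label{thm-01}
Consider the strict Hall condition
\[
({\bf C1})\qquad|N(S)|\ge|S|+1\quad\text{for every nonempty set $S$ of state nodes of $\HH$.}
\]
\begin{itemize}
\item[1)] If ({\bf C1}) holds and $b\ge2M$, then the random \texttt{BCN} on $\HH[b]$ is $5M$ fixed-time controllable with probability at least
\[
1-6\cdot4^{Mb}\exp\big(-10^{-6}\,2^{b-M}/(Mb)^3\big).
\]
\item[2)] If ({\bf C1}) fails, then it is controllable with probability at most $2^{-b}$.
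\end{itemize}
In particular, for fixed $\HH$ and $b\to\infty$, the probability of controllability tends to $1$ under ({\bf C1}) and to $0$ otherwise.
\end{theorem}
\begin{proof}
Assume ({\bf C1}). The set $S$ of state nodes of $\HH$ that no generator reaches satisfies $N(S)\subseteq S$, so it is empty. Layering $\HH$ by distance from the generators shows that $\HH[b]$ is $b$-accessible with at most $M$ layers.

For a nonempty set $S$ of state blocks, at most $2^{b|S|}$ sets of nodes meet exactly these blocks. Each of them has $b|N(S)|\ge b|S|+b$ in-neighbors. Hence $\eps(\HH[b])\le2^{M-b}$. Theorem \ref{thm-core} with $n=Mb$ and $\delta=2^{M-b}$ proves 1), because $T=\lceil2Mb/(b-M)\rceil\le4M$.

If a set $S$ violates ({\bf C1}), apply Lemma \ref{lem-nec} to the union of its blocks. This proves 2).
\end{proof}

\begin{remark}
Condition ({\bf C1}) allows cycles and shared regulators, and the control time in 1) does not depend on $b$. The condition is strictly stronger than Lin's. For example, a path that starts at a generator satisfies Lin's conditions but violates ({\bf C1}). So even over very large alphabets, generic nonlinear networks obey a different criterion from generic linear ones \cite{sundaram}.
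\end{remark}

\section{Minimum Node Control}\label{s-min}
In this section $\G$ is the structure of a \texttt{BN}. Call $\Lambda\subseteq V$ a \emph{generic control set} if system (\ref{e-ctr}), with random truth tables, is $2n$ fixed-time controllable with probability at least $1-e^{-n}$.

Let $\G_\Lambda$ be obtained by deleting the in-edges of the nodes in $\Lambda$ and regarding these nodes as generators. In (\ref{e-ctr}), the values of these nodes at times $1,\dots,\eta+1$ can be prescribed freely. Hence, if the \texttt{BCN} on $\G_\Lambda$ is $\eta$ fixed-time controllable, then (\ref{e-ctr}) is $\eta+1$ fixed-time controllable. By Corollary \ref{cor-core}, $\Lambda$ is therefore a generic control set whenever
\begin{equation}\label{e-suff}
\G_\Lambda\text{ is $\ell$-accessible}\quad\text{and}\quad\eps(\G_\Lambda)\le40n2^{-\ell}.
\end{equation}
Here accessibility forces $\Lambda\neq\emptyset$, so the time is at most $2n-1$. The case $\Lambda=V$ is trivial.

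\subsection{Controlling Single Nodes}
\begin{theorem}\label{thm-min}
Let $\G$ be the structure of a \texttt{BN}.
\begin{itemize}
\item[1)] If (\ref{e-ctr}) is controllable for at least one choice of the functions, then $|\Lambda|\ge n-\nu_0(\G)$.
\item[2)] There is a generic control set with at most $4(n-\nu_\ell(\G))$ nodes.
\item[3)] Suppose that $V$ is partitioned into $M$ blocks, of any sizes, such that each $N(v)$ is a union of blocks and depends only on the block of $v$. Then a generic control set with at most $n-\nu_0(\G)+M\ell$ nodes can be found in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
1): By Lemma \ref{lem-nec} and Hall's theorem, some matching covers $V\setminus\Lambda$.

2): Take an optimal point of (\ref{e-lp}) for $s=\ell$, and put $\Delta=n-\nu_\ell(\G)=\sum_v(1-a_v)$. Place each node $v$ in $\Lambda_1$ independently with probability $2-2^{a_v}$. By concavity, this is at most $2\ln2\,(1-a_v)$, so $\EE|\Lambda_1|\le1.4\Delta$. Lemma \ref{lem-lp} gives $\EE\,\eps(\G_{\Lambda_1})\le2n2^{-\ell}$.

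To obtain accessibility, we use the random ordering argument of \cite{ackerman}. Order $V$ uniformly at random. Let $\Lambda_2$ consist of the nodes that are preceded by fewer than $\ell$ of their in-neighbors. Since $v$ has at least $d_v-1$ in-neighbors other than itself,
\[
\PP\{v\in\Lambda_2\}\le\kappa_v:=\min\{1,\ell/d_v\},
\]
where $\kappa_v=1$ if $d_v=0$.

Let $\Omega_v=\sum_j\omega_{jv}$. Since $\Omega_v\le d_v\tau_v$, the constraints give
\[
\Omega_v\ge a_v+\ell\tau_v\ge a_v+\kappa_v\Omega_v\ge a_v(1+\kappa_v).
\]
As $\sum_v\Omega_v\le n$, it follows that $\sum_va_v\kappa_v\le\Delta$. Also $\sum_v(1-a_v)\kappa_v\le\Delta$. Thus $0<\sum_v\kappa_v\le2\Delta$.

The set $\Lambda=\Lambda_1\cup\Lambda_2$ has expected size at most $3.4\Delta$. The ordering shows that $\G_\Lambda$ is $\ell$-accessible, and clearly $\eps(\G_\Lambda)\le\eps(\G_{\Lambda_1})$. By Markov's inequality, $|\Lambda|\le4\Delta$ and (\ref{e-suff}) hold together with probability at least $1-0.85-0.05>0$.

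3): Take a maximum matching. Let $\Lambda$ contain all uncovered nodes and $\ell$ covered nodes of each block. If a block has fewer than $\ell$ covered nodes, take all of them.

Consider $k$ blocks, each of which contains an uncontrolled node, and suppose that they contain $r$ uncontrolled nodes in total. They contain $r+k\ell$ covered nodes, so they have at least $r+k\ell$ in-neighbors. The sets that meet exactly these blocks thus contribute at most $2^{-k\ell}$ to the dilation index. Hence $\eps(\G_\Lambda)\le(1+2^{-\ell})^M-1\le2n2^{-\ell}$.

By the case $k=1$, every uncontrolled node has more than $\ell$ in-neighbors. They form a union of blocks, and every block either lies in $\Lambda$ or has at least $\ell$ nodes in $\Lambda$. So at least $\ell$ of them belong to $\Lambda$, and (\ref{e-suff}) holds.
\end{proof}

\begin{corollary}\label{cor-reg}
Suppose that all in-degrees and out-degrees of $\G$ equal $d\ge1$. Then $\G$ has a generic control set with at most $4\ell n/d$ nodes, whereas structural controllability in the sense of \cite{zhu} requires at least $n-n/d$ controlled nodes. If $d\ge4$ divides $n$, there is such a structure in which every generic control set has more than $(n/d)(\log_2d-2)$ nodes.
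\end{corollary}
\begin{proof}
For $d\le\ell$, take $\Lambda=V$. For $d>\ell$, the point $\omega_{jv}=\tau_v=1/d$, $a_v=1-\ell/d$ is feasible, and Theorem \ref{thm-min} applies.

By \cite[Theorem 1]{zhu}, structural controllability forces the uncontrolled nodes to have pairwise disjoint in-neighborhoods. Hence there are at most $n/d$ of them.

Finally, take $n/d$ disjoint complete digraphs with self loops. Suppose that one of them contains at most $\log_2d-2$ controlled nodes. Its other $k\ge d/2$ nodes satisfy the hypothesis of Lemma \ref{lem-nec}, part 3). The probability of controllability is then at most $(8/9)^2<1-e^{-n}$.
\end{proof}

\subsection{Controlling Whole Blocks}
Now let $\HH$ be a fixed \texttt{BN} structure with node set $W$. Call $\Lambda\subseteq W$ \emph{sufficient} if controlling all nodes of the corresponding blocks of $\HH[b]$ gives controllability with probability tending to $1$ as $b\to\infty$. For a partition $\mathcal P$ of $W$, let $c(\mathcal P)$ be the number of nodes $v$ for which $N(v)$ meets at least two parts.

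\begin{lemma}[hypergraphic matroid of Lorea; see \cite{fkk}]\label{lem-fkk}
The sets $I\subseteq W$ such that $|N(S)|\ge|S|+1$ for all nonempty $S\subseteq I$ are the independent sets of a matroid. Its rank is $\min_{\mathcal P}\{|W|-|\mathcal P|+c(\mathcal P)\}$.
\end{lemma}

\begin{theorem}\label{thm-mat}
Every inclusion-minimal sufficient set has exactly $\max_{\mathcal P}\{|\mathcal P|-c(\mathcal P)\}$ elements. Such a set can be found in time polynomial in $|W|$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-01} applied to $\HH_\Lambda$, and by Lemma \ref{lem-nec}, the set $\Lambda$ is sufficient if and only if $W\setminus\Lambda$ is independent in Lemma \ref{lem-fkk}. So the minimal sufficient sets are the complements of the bases, which gives the formula.

By Hall's theorem, $I$ is independent if and only if, for every $j\in W$, some matching covers $I$ without using $j$ as a tail. The greedy algorithm therefore finds a basis in polynomial time.
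\end{proof}

\subsection{Discussions and Comparisons}
\begin{itemize}
\item[1)] For linear networks, the minimum number of inputs is $\max\{1,n-\nu_0(\G)\}$ \cite{liu}. On block structures, Theorem \ref{thm-min} shows that this number is also correct for almost all Boolean dynamics, up to $O(M\log n)$. This complements the negative findings of \cite{gates} for small sparse networks.
\item[2)] On regular structures with $d/\log n\to\infty$, discarding an exponentially small fraction of the dynamics lowers the fraction of controlled nodes from $1-o(1)$ to $o(1)$. For $d\ge n^{\beta}$ with fixed $\beta>0$, the order $n\log n/d$ cannot be improved in general.
\item[3)] Regular conjunctive and majority networks of fixed degree at least three need a positive fraction of control nodes \cite{sun,fok2}, while some specially wired parity networks need only one \cite{fok1,fok2}. Corollary \ref{cor-reg} applies to every regular wiring, and its control set is chosen before the functions are known. It is informative only for $d>4\ell$.
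\end{itemize}

\section{Examples}\label{s-ex}
\subsection{Logarithmically Many Inputs and Logarithmic In-Degree}
Let $s=\ell+\lceil\log_2n\rceil$. Take generators $v_{1-s},\dots,v_0$ and state nodes $v_1,\dots,v_n$, with $N(v_i)=\{v_{i-s},\dots,v_{i-1}\}$. This structure is $s$-accessible.

Split a set $S$ into maximal groups in which consecutive indices differ by at most $s$. Different groups have disjoint in-neighborhoods. There are at most $2^k$ groups with first index $i$ and last index $i+k$, and each of them has $k+s$ in-neighbors. Hence
\[
\eps(\G)\le(1+2^{-s})^{n^2}-1\le2n2^{-\ell}.
\]
By Corollary \ref{cor-core}, the structure is generically controllable. It remains so after arbitrary feedback edges are added between state nodes.

For $n\ge s^2$, the original structure is not even $1$-resilient. Indeed, delete the out-edges of the vertices whose index is divisible by $s$. Each node loses one in-edge, and fewer than $n$ tails remain. Thus resilience is not necessary for generic controllability.

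\subsection{A Large Surplus Does Not Replace Resilience}
Let $\HH$ have $M$ state nodes, each of which reads one common generator and one private generator. Then ({\bf C1}) holds. Fix a target state of $\HH[b]$ and a value of the common input block. Each state block can attain its target in one step with probability $1-(1-2^{-b})^{2^b}\le3/4$, independently of the others. So the probability of controllability is at most $2^b(3/4)^M$.

For $M=3b$, this tends to $0$. Yet $\HH[b]$ is $b$-accessible, and all its nonempty sets satisfy $|N(S)|\ge|S|+b$, where $b=\sqrt{n/3}$. Hence Theorem \ref{thm-res} fails if resilience is replaced by a surplus in Hall's condition. The example also shows that the block size in Theorem \ref{thm-01} must in general be of order at least $M$.

\section{Conclusion}\label{s-con}
Controllability of Boolean networks is generic when Lin's matching condition survives the loss of sufficiently many in-edges at each node, and a number of order $\log n\log d$ is enough. For block structures, this approach gives an exact zero--one law and nearly recovers the matching bound for control nodes.

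Several questions remain. We do not know whether the factor $\log d$ in Theorem \ref{thm-res} can be removed. Outside the setting of Theorem \ref{thm-01}, our conditions are sufficient and are not a characterization. Bounded in-degrees, and biased or canalizing rules, are not covered.

\section*{Appendix\\Proof of Theorem \ref{thm-core}}
The bound is trivial if $n^3\delta>10^{-6}$, so assume that $n^3\delta\le10^{-6}$. Put
\[
\eps=\eps(\G),\qquad\theta=\sqrt\delta,\qquad k=\Big\lfloor\frac1{100n^3\delta}\Big\rfloor .
\]
Then $\theta\le10^{-3}$, $T\le n$, $\theta^T\le2^{-n}$ and $k\ge1/(200n^3\delta)$.

Fix a target $y\in\D^V$. We first show that a constant fraction of all states can reach $y$, even if a prescribed small set of entries may not be used. We then reach one of these states from a given initial state.

A vector $w\in\D^{V\cup U}$ \emph{visits} the $n$ entries $(v,w|_{N(v)})$. A \emph{run} is any sequence $z=(w_0,\dots,w_{T-1})$ with $w_t=(x_t,u_t)\in\D^{V\cup U}$, and we set $x_T=y$. Let $R(z)$ be the set of entries visited by the vectors of $z$. The tables $F$ \emph{realize} $z$ if $f_v(w_t|_{N(v)})=(x_{t+1})_v$ for all $v$ and $t$.

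\begin{lemma}\label{lem-basin}
Let $R_0$ be a fixed set that contains at most $kn$ entries of each node. Let $B(F)$ be the set of initial states $x_0$ of the runs $z$ that are realized by $F$ and satisfy $R(z)\cap R_0=\emptyset$. Then
\[
\PP\{|B(F)|<2^n/200\}\le4\exp\Big(-\frac1{4096n^3\delta}\Big).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1:} Good runs. For a run $z$, let $r_z(w)$ be the number of entries of $R(z)$ that $w$ visits. With $w$ uniform in $\D^{V\cup U}$, put
\[
\lambda(z)=\EE_w\big[2^{r_z(w)}\big]-1\ge0 .
\]
Call $z$ \emph{good} if $|R(z)|=nT$, $R(z)\cap R_0=\emptyset$ and $\lambda(z)\le\theta$.

Let $a(w,w')$ be the number of entries visited by both $w$ and $w'$. For fixed $w$ and uniform $w'$,
\[
\EE_{w'}2^{a(w,w')}=\sum_{S\subseteq V}\PP\{w'|_{N(S)}=w|_{N(S)}\}=1+\eps .
\]
We have $r_z(w)\le\sum_ta(w,w_t)$, and the vectors of a uniform run are independent. Hence
\begin{equation}\label{e-lam}
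\EE_z\lambda(z)\le(1+\eps)^T-1\le2T\delta .
\end{equation}
A uniform run violates the three requirements with probabilities at most $T^2\eps\le10^{-6}$, $Tkn\eps\le0.01$ and $2T\delta/\theta\le0.002$, respectively. So the fraction $g$ of good runs is at least $0.98$.

Define
\[
W(z)=2^{-mT}\,{\bf 1}[z\text{ is good and realized by }F],
\]
and
\[
X=\sum_zW(z),\qquad X_x=\sum_{z:x_0=x}W(z),\qquad\alpha_e=\sum_{z:e\in R(z)}W(z).
\]
A good run prescribes $nT$ distinct entries, so $\EE W(z)=2^{-(n+m)T}$. Thus $\EE X=g$.

\textbf{Step 2:} An auxiliary Markov chain. Fix a good run $z$, and write $r=r_z$ and $\lambda=\lambda(z)$. For each $w$, let $K(w,\cdot)$ be the following product distribution on $\D^V$. If $(v,w|_{N(v)})\in R(z)$, coordinate $v$ equals the value that $z$ prescribes for this entry. Otherwise it is a fair bit. Then $K(w,x')\le2^{r(w)-n}$. Define the stochastic matrix
\[
Q(x,x')=2^{-m}\sum_uK((x,u),x').
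\]
This chain redraws the entries outside $R(z)$ at every step, as in the annealed model of \cite{derrida}. For good runs, this involves no approximation. A good run $z'$ visits no entry twice, so
\begin{equation}\label{e-pair}
\EE[W(z)W(z')]=\EE W(z)\prod_{t=0}^{T-1}2^{-m}K(w'_t,x'_{t+1}).
\end{equation}
The right side is nonnegative for every run $z'$. We may therefore sum it over all runs to obtain upper bounds.

For a nonnegative row vector $\mu$ indexed by $\D^V$, let $|\mu|=\sum_x\mu(x)$ and $\|\mu\|=2^n\max_x\mu(x)$. Note that $|\mu|\le\|\mu\|$. For every $x'$,
\[
2^n(\mu Q)(x')\le\sum_{x,u}\mu(x)2^{-m}\big(1+(2^{r(x,u)}-1)\big)\le|\mu|+\lambda\|\mu\| .
\]
Since $|\mu Q|=|\mu|$ and $\lambda\le\theta$, induction gives
\begin{equation}\label{e-mix}
\|\mu Q^t\|\le|\mu|\sum_{i=0}^{t-1}\theta^i+\theta^t\|\mu\|\le\frac{\|\mu\|}{1-\theta}.
\end{equation}

\textbf{Step 3:} Three second moments. Let $\pi$ be the uniform distribution on $\D^V$. The sum of the product in (\ref{e-pair}) over all $z'$ equals $2^n(\pi Q^T)(y)$, which is at most $1/(1-\theta)$. Hence
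\begin{equation}\label{e-m1}
\EE X^2\le1.002 .
\end{equation}
The sum over the runs $z'$ with $x'_0=x_0$ equals $Q^T(x_0,y)$. The first inequality of (\ref{e-mix}), applied to a point mass, gives $2^nQ^T(x_0,y)\le1/(1-\theta)+\theta^T2^n\le3$. Hence
\begin{equation}\label{e-m2}
\EE\sum_xX_x^2\le3\cdot2^{-n}.
\end{equation}

Next, $\sum_e\alpha_e^2=\sum_{z,z'}W(z)W(z')\sum_{t=0}^{T-1}r_z(w'_t)$. Fix $z$ and $t$, and define
\[
\mu_t(x')=\sum_{x,u}(\pi Q^t)(x)\,2^{-m}\,r(x,u)\,K((x,u),x').
\]
Since $r2^r\le2n(2^r-1)$ for the integers $0\le r\le n$, we have $\|\mu_t\|\le\|\pi Q^t\|\cdot2n\lambda\le4n\lambda$. Multiply the product in (\ref{e-pair}) by $r(w'_t)$ and sum over all $z'$. The result is $2^n(\mu_tQ^{T-t-1})(y)$, which is at most $8n\lambda$ by (\ref{e-mix}). Summing over $t$ and $z$ and using (\ref{e-lam}), we obtain
\begin{equation}\label{e-m3}
\EE\sum_e\alpha_e^2\le8nT\,\EE_z\lambda(z)\le16n^3\delta .
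\end{equation}

\textbf{Step 4:} Concentration. By (\ref{e-m1}) and Chebyshev's inequality,
\[
\PP\{X<1/2\}\le\frac{1.002-0.98^2}{0.48^2}<\frac14 .
\]
Together with (\ref{e-m2}), (\ref{e-m3}) and Markov's inequality, this shows that with probability at least $1/4$,
\begin{equation}\label{e-typ}
X\ge\frac12,\qquad\sum_xX_x^2\le12\cdot2^{-n},\qquad\sum_e\alpha_e^2\le64n^3\delta .
\end{equation}

Let $\mathcal A=\{F':|B(F')|<2^n/200\}$, which we may assume to be nonempty. Take $F$ that satisfies (\ref{e-typ}), and any $F'\in\mathcal A$. A good run realized by $F$ either starts in $B(F')$ or visits an entry on which $F$ and $F'$ differ. With $X_x$ and $\alpha_e$ computed from $F$, this gives
\[
\frac12\le\sum_{x\in B(F')}X_x+\sum_{e:F_e\ne F'_e}\alpha_e .
\]
By the Cauchy--Schwarz inequality, the first sum is at most $\sqrt{12/200}<1/4$. So the second sum is at least $1/4$ for every $F'\in\mathcal A$. Consequently,
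\[
\operatorname{dist}(F,\mathcal A)\ge\frac1{4\|\alpha\|_2}\ge\frac1{32\sqrt{n^3\delta}} .
\]
This holds with probability at least $1/4$, and Lemma \ref{lem-tal} gives the claimed bound on $\PP\{\mathcal A\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-core}]
Fix an initial state $x$ as well as the target $y$. For each $t$ and each $v\in V_t\setminus V_{t-1}$, choose a set $P(v)\subseteq N(v)\cap(U\cup V_{t-1})$ of size $s$.

Start $k$ copies of the network at $x$. They use the same tables $F$ and independent uniform inputs. Let $w^i_t=(x^i_t,u^i_t)$ be the state and input of copy $i$ at time $t$. Let $\mathcal H_t$ be the history of all $w^i_\tau$ with $\tau\le t$, and let $\mathcal H_{-1}$ be trivial. An outcome of $\mathcal H_t$ constrains only the entries visited at times before $t$. Given $\mathcal H_t$, all other entries are therefore independent fair bits.

We construct sets $\{1,\dots,k\}=A_{-1}\supseteq A_0\supseteq\cdots\supseteq A_{h-1}$, with $A_t$ determined by $\mathcal H_t$, that have the following property.
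\begin{quote}
$(\ast_t)$\ \ The entries $(v,w^i_t|_{N(v)})$ with $i\in A_t$ and $v\in V_{t+1}$ are pairwise distinct, and no copy visits them before time $t$.
\end{quote}
Suppose that $A_{t-1}$ has been constructed. Given $\mathcal H_{t-1}$, the vectors $w^i_t|_{U\cup V_t}$, $i\in A_{t-1}$, are independent and uniform. For $t\ge1$ this follows from $(\ast_{t-1})$, and for $t=0$ it follows from $V_0=\emptyset$.

Expose these vectors in increasing order of $i$. Discard $i$ if, for some $v\in V_{t+1}$, one has $w^i_t|_{P(v)}=w^j_\tau|_{P(v)}$ in one of the following cases:
\begin{itemize}
\item $\tau<t$ and $j$ is any copy;
\item $\tau=t$, $j\in A_{t-1}$ and $j<i$.
\end{itemize}
This test uses only exposed coordinates, because $P(v)\subseteq U\cup V_t$. The remaining copies form $A_t$, and $(\ast_t)$ holds.

Given everything exposed earlier, each test discards its copy with probability at most $n\cdot kh\cdot2^{-s}\le1/(100n)$. There are at most $kn$ tests. Hence the total number $Y$ of discarded copies satisfies $\EE2^Y\le(1+1/(100n))^{kn}\le e^{k/100}$, and
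\begin{equation}\label{e-alive}
\PP\{|A_{h-1}|<k/2\}\le e^{k/100}2^{-k/2}\le e^{-k/4}.
\end{equation}

Now condition on $\mathcal H_{h-1}$. Let $R_0$ be the set of all entries visited by any copy at times $0,\dots,h-1$. This set is now fixed, and it contains at most $kn$ entries of each node. The set $B(F)$ depends only on the entries outside $R_0$. These are still independent fair bits, so Lemma \ref{lem-basin} applies under the conditioning.

By $(\ast_{h-1})$ and $V_h=V$, the states $x^i_h$ with $i\in A_{h-1}$ consist of the values of distinct entries in $R_0$ that $\mathcal H_{h-1}$ does not constrain. These states are therefore uniform, mutually independent, and independent of $B(F)$. If $|A_{h-1}|\ge k/2$ and $|B(F)|\ge2^n/200$, then all of them miss $B(F)$ with probability at most $(1-1/200)^{k/2}\le e^{-k/400}$.

If one of them lies in $B(F)$, then $x$ can be steered to $y$ in exactly $h+T$ steps. By (\ref{e-alive}) and Lemma \ref{lem-basin}, the probability that this steering is impossible is at most
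\[
e^{-k/4}+4\exp\Big(-\frac1{4096n^3\delta}\Big)+e^{-k/400}\le6\exp\Big(-\frac{10^{-6}}{n^3\delta}\Big).
\]
A union bound over the $4^n$ pairs $(x,y)$ completes the proof.
\end{proof}

\end{document}
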